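# Distributed Scalar Optimization at the Optimal $O(1/K)$ Rate Using only Signs of Relative States

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, You and Başar showed that agents who observe only the signs of their relative states can minimize a sum of scalar Lipschitz convex costs, with error $O(\ln K/\sqrt K)$ at the best of $K$ iterates. We prove that the same recursion, with a quadratically decaying stepsize, has error $O(1/K)$ at the last iterate of every agent. This holds for every penalty factor above the sharp threshold, and the graph may change at every step. For $n$ agents and conductance $\Phi$, the bound is $O\big(cR\ln(1+n\Phi)/(\Phi^2K)\big)$, where $c$ is the Lipschitz constant and $R$ is the initial distance to a minimizer. For large $n$, $1/\Phi$ and $K$, no penalty factor or stepsize sequence improves this bound over switching graphs by more than an absolute constant. Faster rates are derived under growth conditions, and the results are extended to jointly connected and randomly activated graphs.

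**Index Terms**—Distributed optimization, sign of relative state, subgradient method, last iterate, edge expansion, lower bounds.

## I. Introduction

In distributed optimization, a network of agents minimizes a sum of private costs through local interactions. The standard subgradient scheme [2] requires the exact differences between neighboring states. A coarse sensor may reveal only whether a neighbor lies to the left or to the right, and it is natural to ask how fast optimization can then be.

Zhang, You and Başar [1] studied a discrete-time recursion that uses only this information. Its continuous-time counterpart appears in [3]. They interpret the recursion as the subgradient method for a penalized problem and give an explicit penalty factor above which the penalty is exact [1, Thm. 1]. For a scalar decision variable, they deduce that the best of the first $K$ iterates has error $O(\ln K/\sqrt K)$ [1, Thm. 4]. A tuned constant stepsize gives $O(1/\sqrt K)$. Ben-Ameur, Bianchi and Jakubowicz [4] had considered the same recursion and characterized exactness of the penalty by a cut condition.

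To our knowledge, later work has not improved the exponent $1/2$ for this problem. Time-varying graphs are treated in [5], and an online version has regret $O(\sqrt K)$ [6]. Recent signum-based schemes trade speed against a residual error [7]. The exact penalty method of [8] converges linearly for smooth strongly convex costs, but it exchanges real-valued primal and dual variables.

For the centralized subgradient method, stepsizes that vanish at the horizon give the optimal dimension-free last-iterate rate $1/\sqrt K$ [9], [10]. Last iterates in fixed dimension are studied for constant stepsizes in [11], [12], where the rate on the line is again $1/\sqrt K$.

This paper keeps the recursion and the scalar problem of [1], and proves the following.

1. With stepsizes proportional to $(1-k/K)^2$, the last iterate of every agent has error $O(1/K)$ (Theorem 2). The hypotheses are weaker than those of [1, Thm. 4]. A horizon-free version gives $O(1/k)$ for the best-iterate criterion used there (Corollary 1).
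2. The last-iterate order $1/K$ cannot be improved on any graph by any choice of parameters. Over switching graphs, our dependence on the size and conductance of the network is also optimal, including its logarithm (Theorem 4).
3. Geometric stepsizes give error $O(\ln^2K/K^2)$ under quadratic growth, without smoothness, and linear convergence under linear growth (Theorem 3).
4. Over randomly activated graphs, where [1, Thm. 8] gives convergence without a rate, the error is $O(\ln K/K)$ with high probability (Corollary 2).

The scalar setting is essential. In the plane, no stepsize sequence gives a last-iterate rate better than $1/\sqrt K$ (Theorem 4(c)).

The analysis in [1] tracks a squared distance, which accumulates the squares of all stepsizes. We instead bound the sum of the states over every set of agents. The oscillation caused by the sign terms then enters only through the current stepsize. This approach is related to token-based load balancing. Bounding the load of each set by a function of its size is an idea of Anshelevich, Kempe and Kleinberg [13], and our constant $W$ is analogous to the residual discrepancy of Ghosh *et al.* [14]. Here the bound must also move toward an unknown minimizer and contract with the stepsize.

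Section II states the problem, and Section III develops the comparison principle. Sections IV and V give the upper and lower bounds. Section VI treats jointly connected and random graphs, Section VII considers quantile regression, and Section VIII concludes. Two lower-bound proofs are in the appendices.

**Notation:** For $\boldsymbol x\in\mathbb R^n$, we write $\boldsymbol x(S)=\sum_{i\in S}x_i$, and $\bar x$ is the mean of the entries. We set $m_s=\min\{s,n-s\}$, $(t)_+=\max\{t,0\}$ and $\operatorname{sgn}(0)=0$. One-sided derivatives are denoted by $F'_\pm$. Superscripts on sequences are time indices.

## II. Problem Formulation

### A. Graphs and Edge Expansion

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. We identify an undirected weighted graph with a symmetric nonnegative matrix $A=[a_{ij}]$ with zero diagonal, and put $a(\partial S)=\sum_{i\in S,\,j\notin S}a_{ij}$.

**Definition 1.** For $h,d>0$, we call $A$ an *$(h,d)$-graph* if its row sums are at most $d$ and $a(\partial S)\ge h\,m_{|S|}$ for all $S\subseteq\mathcal V$. The largest admissible $h$ is the *edge expansion* $h(A)$.

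Every connected graph is an $(h,d)$-graph for some $h\le d$. We write

$$\Phi=\frac hd,\qquad \Lambda=\frac{\ln(1+n\Phi)}{\Phi^2},$$

and call $\Phi$ the conductance. The quantity $\Lambda$ has order $\ln n$ on bounded-degree expanders and order $n^2$ on rings.

### B. The Optimization Problem

Agent $i$ knows a cost $f_i$ and starts from a state $x_i^0\in\mathbb R$. The goal is to solve

$$\underset{x\in\mathbb R}{\text{minimize}}\quad F(x):=\frac1n\sum_{i=1}^nf_i(x).$$

The optimal value is $F^\star$ and the set of minimizers is $\mathcal X^\star$.

**Assumption 1.** Each $f_i$ is convex, with subgradients bounded in magnitude by $c>0$. There are $x^\star\in\mathcal X^\star$ and $R>0$ with $|x_i^0-x^\star|\le R$ for all $i$.

**Assumption 2.** At each time $k$, the network $A^k$ is an $(h,d)$-graph.

## III. The Algorithm and a Comparison Principle

### A. The Algorithm and Its Penalty Threshold

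Given a penalty factor $\lambda>0$ and stepsizes $\rho^k>0$, the recursion of [1], [4] is

$$x_i^{k+1}=x_i^k+\lambda\rho^k\sum_{j}a_{ij}^k\operatorname{sgn}(x_j^k-x_i^k)-\rho^kg_i^k,\tag{Algo. 1}$$

where $g_i^k$ is any subgradient of $f_i$ at $x_i^k$. We measure the error of the worst agent,

$$E^k=\max_iF(x_i^k)-F^\star .$$

When Algo. 1 is summed over a set $S$, the edges inside $S$ cancel:

$$\boldsymbol x^{k+1}(S)=\boldsymbol x^k(S)-\rho^k\boldsymbol g^k(S)-\lambda\rho^k\sum_{i\in S,\,j\notin S}a_{ij}^k\operatorname{sgn}(x_i^k-x_j^k).\tag{1}$$

Our upper bounds require only

$$\lambda>c/h,\tag{2}$$

which is the strict worst-case form of the cut condition of [4]. In [1], the graph is fixed and $l$-edge-connected, and $\lambda>nc/(2a_{\min}^{(l)})$, where $a_{\min}^{(l)}$ is the sum of the $l$ smallest edge weights. Every nontrivial cut then has weight at least $a_{\min}^{(l)}$. Hence $h(A)\ge2a_{\min}^{(l)}/n$, and (2) holds with $h=h(A)$. The threshold in (2) cannot be lowered on any graph.

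**Proposition 1.** Let $A^k=A$ be fixed and connected, let $h=h(A)$, and suppose that $\lambda<c/h$. There is an instance satisfying Assumption 1 with $E^k\ge(c-\lambda h)R/2$ for all $k$ and all stepsizes.

*Proof:* Choose $S$ with $1\le|S|\le n/2$ and $a(\partial S)=h|S|$. Let $f_i(x)=-\lambda hx$ for $i\in S$ and $f_i(x)=c|x|$ otherwise. Then $F(0)=0$ and $F(x)\ge(c-\lambda h)|x|/2$. Start every agent at $R$. By (1), $\boldsymbol x^k(S)$ never decreases, so some state is always at least $R$. ∎

### B. Comparison with a Scalar Recursion

Under (2), define

$$\mu=\frac{\lambda h-c}{2},\quad G=c+\lambda d,\quad \theta=\frac{\mu}{4\lambda d},\quad W=G\Big(2+\frac8\theta\ln\big(1+\tfrac{\theta n}{2}\big)\Big).\tag{3}$$

Then $0<\mu<G$ and $0<\theta<1$, and each agent moves by at most $G\rho^k$ in step $k$. We also set

$$\gamma_j=\frac4{1+\theta m_j}\quad(1\le j<n),\qquad z_j=\sum_{l=1}^{j-1}\gamma_l\quad(1\le j\le n).$$

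Comparing $z_n\le8\sum_{l=1}^{\lfloor n/2\rfloor}(1+\theta l)^{-1}$ with an integral gives

$$G(z_n+2)\le W.\tag{4}$$

The next lemma compares the states with a decreasing profile. It shows that a set with the largest excess over the profile lies above its complement across most of the cut.

**Lemma 1.** Suppose that Assumptions 1 and 2 and (2) hold. Let $\Delta\ge G\rho^k$, and let $y_1,\dots,y_n$ satisfy $y_j-y_{j+1}\ge\Delta\gamma_j$. Suppose that a nonempty set $S$ maximizes

$$\boldsymbol x^{k+1}(S)-\sum_{j=1}^{|S|}y_j$$

over all subsets of $\mathcal V$. Then:

(a) $x_i^k\ge y_n-\Delta$ for all $i\in S$;

(b) $\boldsymbol x^{k+1}(S)\le\boldsymbol x^k(S)-\rho^k\big[\boldsymbol g^k(S)+(c+\mu)m_{|S|}\big]$.

*Proof:* Let $s=|S|$. Removing $i$ from $S$ cannot increase the objective, so $x_i^{k+1}\ge y_s\ge y_n$. This proves (a). If $s=n$, then (b) is (1).

Let $s<n$. Put $\tau=(y_s+y_{s+1})/2$ and $r=\lfloor\theta m_s\rfloor+1$, so that $\theta m_s<r\le m_s$. If $|j-s|\le r-1$, then $1\le j<n$ and

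$$1+\theta m_j\le1+\theta m_s+\theta(r-1)<2r,$$

so $\gamma_j>2/r$. It follows that, for $0\le l<r$, both $y_{s-l}-\tau$ and $\tau-y_{s+1+l}$ exceed $(2l+1)\Delta/r$. Summing over $l$ yields

$$\sum_{j=s-r+1}^{s}y_j>r(\tau+\Delta),\qquad\sum_{j=s+1}^{s+r}y_j<r(\tau-\Delta).\tag{5}$$

Consider the sets

$$U=\{i\in S:x_i^{k+1}\le\tau+\Delta\},\qquad U'=\{j\notin S:x_j^{k+1}\ge\tau-\Delta\}.$$

By (5), removing $r$ elements of $U$ from $S$ would increase the objective, and so would adding $r$ elements of $U'$. Therefore $|U|,|U'|\le r-1\le\theta m_s$.

If $i\in S\setminus U$ and $j\notin S\cup U'$, then $x_i^k>\tau>x_j^k$. All other cut edges meet $U\cup U'$, so their total weight is at most $2d\theta m_s$. Consequently,

$$\lambda\sum_{i\in S,\,j\notin S}a_{ij}^k\operatorname{sgn}(x_i^k-x_j^k)\ge\lambda(h-4d\theta)m_s=(c+\mu)m_s.$$

Substitution into (1) proves (b). ∎

Fix a horizon $K\ge1$, and let $\hat\rho^k=\max_{k\le t<K}\rho^t$. For $\epsilon\in[0,\mu]$, define $M^k=M^k(\epsilon)$ by

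$$M^0=R+W\hat\rho^0,\qquad M^{k+1}=\max\{M^k,W\hat\rho^k\}-\epsilon\rho^k.\tag{6}$$

**Theorem 1.** Suppose that Assumptions 1 and 2 and (2) hold. For arbitrary stepsizes, all $i\in\mathcal V$ and all $k\le K$, the following statements are true.

(a) If $b\ge x^\star$ and $F'_+(b)\ge\epsilon$, then $x_i^k\le b+M^k$. If $b\le x^\star$ and $F'_-(b)\le-\epsilon$, then $x_i^k\ge b-M^k$.

(b) If $\mu>c$, and (6) is formed with $\epsilon=\mu-c$ and with $2R$ in place of $R$, then $|x_i^k-\bar x^k|\le M^k$.

*Proof:* By the reflection $x\mapsto-x$, it suffices to prove the upper bounds. Put $\Delta^0=G\hat\rho^0$ and $\Delta^{k+1}=G\hat\rho^k$. This sequence is nonincreasing, and $\Delta^{k+1}\ge G\rho^k$. From (4), (6) and $\epsilon<G$, we have

$$M^{k+1}\ge M^k-\epsilon\rho^k,\qquad M^k>(z_n+1)\Delta^k.\tag{7}$$

In each part we construct profiles with $y_j^k-y_{j+1}^k\ge\Delta^k\gamma_j$. Writing $Y_s^k=\sum_{j=1}^sy_j^k$, we prove by induction that

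$$\boldsymbol x^k(S)\le Y_{|S|}^k\quad\text{for all }S\subseteq\mathcal V.\tag{8}$$

At time $k+1$, it is enough to check a set $S$ that maximizes $\boldsymbol x^{k+1}(S)-Y_{|S|}^{k+1}$. If that set is empty, there is nothing to prove. Otherwise Lemma 1 applies with $\Delta=\Delta^{k+1}$. We write $s=|S|$.

*Part (a).* Let $y_j^k=b+M^k-\Delta^kz_j$. By (4), $y_j^0\ge b+R$, so (8) holds initially. By (7) and the monotonicity of $\Delta^k$,

$$Y_s^{k+1}\ge Y_s^k-\epsilon\rho^ks.$$

Lemma 1(a) and (7) show that $x_i^k>b$ for $i\in S$. Let $u_i=(f_i)'_+(b)$. Convexity gives $\boldsymbol g^k(S)\ge\boldsymbol u(S)$, and we know that $|u_i|\le c$ and $\boldsymbol u(\mathcal V)\ge n\epsilon$.

If $s\le n/2$, then $\boldsymbol u(S)\ge-cs$. If $s>n/2$, then $\boldsymbol u(S)\ge n\epsilon-c(n-s)$. Since $\epsilon\le\mu$, both cases give

$$\boldsymbol g^k(S)+(c+\mu)m_s\ge\epsilon s.$$

By Lemma 1(b), $\boldsymbol x^{k+1}(S)\le Y_s^k-\epsilon\rho^ks\le Y_s^{k+1}$. This proves (8), and singletons give the claim.

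*Part (b).* Put $w^k=M^k-z_n\Delta^k>0$ and

$$y_j^k=\bar x^k+w^k(m_j-m_{j-1})+\Delta^k(\bar z-z_j).$$

The gap condition holds because $m_j$ is concave in $j$. The numbers $Z_s=\sum_{j\le s}(\bar z-z_j)=\sum_{j>s}(z_j-\bar z)$ lie in $[0,z_nm_s]$, and

$$Y_s^k-s\bar x^k=w^km_s+\Delta^kZ_s=M^km_s-\Delta^k(z_nm_s-Z_s).\tag{9}$$

Thus the quantity in (9) decreases by at most $\epsilon\rho^km_s$ in step $k$.

If the entries of a vector $\boldsymbol v$ lie in an interval of length $L$, then

$$|\boldsymbol v(S)-s\bar v|\le Ls(n-s)/n\le Lm_s.$$

For $\boldsymbol v=\boldsymbol x^0$, this proves (8) at time $0$, since $w^0\ge2R$. For $\boldsymbol v=\boldsymbol g^k$, together with Lemma 1(b) and $\bar x^{k+1}=\bar x^k-\rho^k\bar g^k$, it gives

$$\boldsymbol x^{k+1}(S)-s\bar x^{k+1}\le\boldsymbol x^k(S)-s\bar x^k-(\mu-c)\rho^km_s\le Y_s^{k+1}-s\bar x^{k+1}.$$

This proves (8). Taking $s=1$ in (9) finishes the proof. ∎

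**Remark 1.** With $\epsilon=0$ and $b=x^\star$, Theorem 1 confines all states to $I=[x^\star-M^0,x^\star+M^0]$. The subgradient bound is therefore needed only on $I$. Indeed, extend each $f_i$ from $I$ with slope $-c$ on the left and $c$ on the right. By induction, the trajectory is also a trajectory for the extended costs, and so it stays in $I$. When $\hat\rho^0=R/W$, the radius of $I$ is $2R$. Hence every finite convex cost is covered, including quadratics.

## IV. Convergence Analysis

We first convert Theorem 1 into a bound on the cost by applying it at all slopes at once.

**Lemma 2.** Under the conditions of Theorem 1,

$$E^K\le\int_0^cM^K(\min\{\epsilon,\mu\})\,\mathrm d\epsilon.$$

*Proof:* Let $x=x_i^K$, and assume by symmetry that $x\ge x^\star$. Then

$$F(x)-F^\star=\int_{x^\star}^xF'_+(b)\,\mathrm db=\int_0^c\operatorname{length}\{b\in[x^\star,x]:F'_+(b)\ge\epsilon\}\,\mathrm d\epsilon.$$

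By Theorem 1(a), each $b$ in the last set satisfies $b\ge x-M^K(\min\{\epsilon,\mu\})$. ∎

The following is our main result.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and that $\lambda>c/h$. For any $\rho>0$ and $K\ge1$, run Algo. 1 with

$$\rho^k=\rho\,(1-k/K)^2,\qquad0\le k<K.\tag{10}$$

Let $\mu$ and $W$ be as in (3), and let $D=R+W\rho$. Then

$$E^K\le\frac{3D^2}{\rho K}+\frac{2(c-\mu)_+D^3}{(\mu\rho K)^2}.\tag{11}$$

If $\mu>c$, the agents also agree in the sense that

$$\max_i|x_i^K-\bar x^K|\le\frac{11D^3}{((\mu-c)\rho K)^2}.\tag{12}$$

In particular, the choice $\lambda=5c/h$ and $\rho=R/W$ gives

$$E^K\le\frac{12WR}{K}\le6000\,\frac{cR\ln(1+n\Phi)}{\Phi^2K}.\tag{13}$$

*Proof:* Unrolling (6) gives

$$M^K(\epsilon)=\max\Big\{M^0-\epsilon\sum_{t=0}^{K-1}\rho^t,\ \max_{0\le k<K}\Big(W\hat\rho^k-\epsilon\sum_{t=k}^{K-1}\rho^t\Big)\Big\}.\tag{14}$$

Here $M^0=D$. With $\xi=1-k/K$, we have $W\hat\rho^k\le D\xi^2$ and $\sum_{t=k}^{K-1}\rho^t\ge\rho K\xi^3/3$. Hence, for $0<\epsilon\le\mu$,

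$$M^K(\epsilon)\le\max_{0\le\xi\le1}\Big(D\xi^2-\frac{\epsilon\rho K}3\xi^3\Big)\le\min\Big\{D,\frac{4D^3}{3(\epsilon\rho K)^2}\Big\}.\tag{15}$$

The integral of the right side over $\epsilon\in(0,\infty)$ is $(4/\sqrt3)D^2/(\rho K)$. In Lemma 2, the range $\epsilon>\mu$ contributes $(c-\mu)_+M^K(\mu)$. These two estimates prove (11).

Theorem 1(b) and (15), with $2D$ in place of $D$, give (12).

For $\lambda=5c/h$, we have $\mu=2c$, $\theta=\Phi/10$ and $G\le6c/\Phi$. Concavity gives $\ln(1+n\Phi)\ge\Phi\ln(1+n)\ge\Phi$. Therefore $W\le6\cdot82\,c\Lambda\le500c\Lambda$, and (13) follows from (11) with $D=2R$. ∎

The order $1/K$ holds for every $\rho>0$, so $R$ and $W$ are needed only to tune the constant. The usual doubling device removes the dependence on the horizon.

**Corollary 1.** Under the conditions of Theorem 2, run the schedules (10) with lengths $1,2,4,\dots$ consecutively, with the same $\rho$. For any $k\ge1$, let $T\le k$ be the time at which the latest completed stage ends. Then

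$$\min_{t\le k}E^t\le E^T\le\frac{12D^2}{\rho k}+\frac{32(c-\mu)_+D^3}{(\mu\rho k)^2}.$$

*Proof:* That stage has length $K>k/4$. Apply (14) with horizon $T$. The terms that begin before the stage are at most $D-\epsilon\rho K/3$, and the others are bounded as before. Thus $M^T(\epsilon)$ satisfies (15), and $E^T$ satisfies (11). ∎

Geometric stepsizes are classical for sharp minima [15], and general growth conditions are studied in [16]. For Algo. 1 they give the following rates.

**Theorem 3.** Suppose that Assumptions 1 and 2 and (2) hold, and that for some $\nu>0$ and $p\ge1$,

$$F(x)-F^\star\ge\nu\operatorname{dist}(x,\mathcal X^\star)^p\quad\text{whenever }|x-x^\star|\le2R.$$

Let $\epsilon\in(0,\mu]$, $q_k=(1-\epsilon/(2W))^k$ and $\rho^k=Rq_k/W$.

(a) If $p=1$ and $\epsilon\le\nu$, then $\operatorname{dist}(x_i^k,\mathcal X^\star)\le2Rq_k$ for all $i$ and $k$.

(b) If $p>1$, then $E^k\le(\epsilon^p/\nu)^{1/(p-1)}+2cRq_k$. For large $K$, the choice $\epsilon=\frac{2p}{p-1}W\frac{\ln K}{K}$ gives $E^K=O\big((\ln K/K)^{p/(p-1)}\big)$.

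*Proof:* The solution of (6) is $M^k(\epsilon)=2Rq_k$. Assume by symmetry that $x_i^k\ge x^\star$, and put $x'=\max\{x^\star,x_i^k-2Rq_k\}$. By Remark 1, $x'\le x^\star+2R$. By Theorem 1(a), $F'_+<\epsilon$ on $[x^\star,x')$. So $\delta=\operatorname{dist}(x',\mathcal X^\star)$ either is zero or satisfies

$$\nu\delta^p\le F(x')-F^\star<\epsilon\delta.$$

In case (a), this forces $\delta=0$. In case (b), it gives $F(x')-F^\star\le(\epsilon^p/\nu)^{1/(p-1)}$. The claims follow from $|x_i^k-x'|\le2Rq_k$ and $q_k\le e^{-\epsilon k/(2W)}$. ∎

## V. Optimality of the Convergence Rate

In this section the penalty factor and the stepsizes are arbitrary but fixed before the instance is chosen. They may depend on $c,R,n,h,d$ and $K$, and the stepsizes need not be monotone.

**Theorem 4.** Fix $K\ge1$, $\lambda>0$ and $\rho^0,\dots,\rho^{K-1}>0$.

(a) For every graph sequence, some instance satisfying Assumption 1 has $E^K\ge cR/(4K)$.

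(b) If $n\ge1600$, $\Phi\le1/1600$ and $K\ge n\Lambda$, some instance satisfying Assumptions 1 and 2 has

$$E^K\ge\frac1{12800}\,\frac{cR\ln(1+n\Phi)}{\Phi^2K}.$$

(c) Suppose that the states lie in $\mathbb R^2$, signs are taken coordinatewise, and Assumption 1 uses the Euclidean norm. For every graph sequence, some run of Algo. 1 has $E^K\ge cR/(180\sqrt K)$.

*Proof:* Let $\Sigma=\sum_{k<K}\rho^k$. If all agents share their cost, initial state and subgradient choices, their states remain equal and the sign terms vanish.

All three parts use the same reduction. Let $0<\epsilon\le c$, and suppose that $\Sigma\le R/(2\epsilon)$. With the common cost $\epsilon|x|$ and initial distance $R$, the final distance is at least $R/2$, so $E^K\ge\epsilon R/2$. To prove the lower bound $\epsilon R/2$, we may therefore assume that

$$\Sigma>R/(2\epsilon).\tag{16}$$

For (a), take $\epsilon=c/(2K)$. By (16), a largest stepsize $\rho^j$ satisfies $\rho^j\ge\Sigma/K>R/c$. Let $\eta=R/(2\Sigma)<c$, and give all agents the cost $\max\{cx,-\eta x\}$. Start them at

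$$\xi-\eta\sum_{t<j}\rho^t\in[-R,R],\qquad\text{where }0<\xi<\eta\min_t\rho^t.$$

The common state is negative before time $j$ and equals $\xi$ at time $j$. It then drops by $c\rho^j$, and each later step raises it by at most $\eta\rho^t$. Its final value is therefore at most $\eta\Sigma-c\rho^j\le-c\rho^j/2$. Hence $E^K\ge\eta c\rho^j/2\ge cR/(4K)$.

Parts (b) and (c) are proved in Appendices A and B. ∎

In the range of part (b), Theorems 2 and 4 show that the best worst-case last-iterate error of Algo. 1 is

$$\Theta\!\left(\frac{cR\ln(1+n\Phi)}{\Phi^2K}\right),$$

with absolute constants, which we have not optimized.

## VI. Jointly Connected and Randomly Activated Graphs

The upper bounds need expansion only on average.

**Theorem 5.** Suppose that Assumption 1 and (2) hold and that every $A^k$ has row sums at most $d$. Divide time into consecutive windows of length $B$, and suppose that the average of $A^k$ over each window is an $(h,d)$-graph. Use the stepsize $\rho^\ell/B$ throughout window $\ell=0,1,\dots$. Then Theorems 1–3 hold for the sequence $(\boldsymbol x^{\ell B})_{\ell\ge0}$ with stepsizes $(\rho^\ell)_{\ell\ge0}$.

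*Proof:* Throughout window $\ell$, each agent is within $G\rho^\ell$ of its state at the end of the window. In the proof of Lemma 1, define $S$, $U$ and $U'$ from these final states. Part (a) of the lemma, and the ordering across every cut edge not meeting $U\cup U'$, then hold at all times in the window.

Summing (1) over the window proves part (b) of the lemma, with $\boldsymbol g^k$ replaced by its window average. The entries of this average lie in $[-c,c]$, and the $i$th entry is at least $(f_i)'_+(b)$ if agent $i$ stays above $b$. The proof of Theorem 1 uses no other property of the subgradients, and Theorems 2 and 3 follow from Theorem 1. ∎

**Corollary 2.** Suppose that each edge $\{i,j\}$ of a connected graph of maximum degree $d$ is active, with unit weight, with probability $p_{ij}\ge p_{\min}>0$, independently over time. Let $P=[p_{ij}]$, and suppose that Assumption 1 holds and $\lambda>c/h(P)$. Choose $\zeta\in(0,1)$ with $h:=(1-\zeta)h(P)>c/\lambda$. For $\delta\in(0,1)$, set

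$$B=\Big\lceil\frac{2\ln(n^2K/\delta)}{\zeta^2p_{\min}}\Big\rceil,$$

and apply (10) over $K$ windows as in Theorem 5. With probability at least $1-\delta$, the error $E^{KB}$ is at most the right side of (11). For a fixed network and fixed parameters, the error after $T=KB$ steps is thus $O(\ln(T/\delta)/T)$.

*Proof:* By the Chernoff bound, an edge is active fewer than $(1-\zeta)Bp_{ij}$ times in a given window with probability at most $e^{-\zeta^2Bp_{\min}/2}\le\delta/(n^2K)$. By a union bound, all $K$ window averages are $(h,d)$-graphs with probability at least $1-\delta$. Apply Theorem 5. ∎

## VII. Application to Quantile Regression

In the regression problem considered in [1], agent $i$ holds a sample $(\omega_i,s_i)$ and the cost $f_i(x)=Q_\alpha(\omega_i-s_ix)$. Here $Q_\alpha(t)=\max\{\alpha t,(\alpha-1)t\}$, and we take $0<\alpha<1$ and some $s_i\ne0$.

The function $F$ is piecewise linear. Hence Theorem 3(a) applies, with $\nu$ equal to the smallest magnitude of a nonzero slope of $F$, and every agent approaches the solution set linearly.

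For the sample median, $s_i=1$ and $\alpha=c=1/2$. The slopes of $F$ have the form $j/n-1/2$, so we may take $\epsilon=\nu=1/(2n)$. With $\lambda=5c/h$, every agent is within $\delta\le R$ of a median after

$$\lceil4nW\ln(2R/\delta)\rceil=O\big(n\Lambda\ln(2R/\delta)\big)$$

steps, on any sequence of $(h,d)$-graphs.

## VIII. Conclusions

For scalar Lipschitz convex costs, the sign-based recursion of [1] has optimal last-iterate rate $1/K$. It attains this rate for every penalty factor above the sharp threshold. We also determined the optimal dependence on size and conductance over switching networks, in the range of Theorem 4(b).

Our lower bounds concern the state of Algo. 1 at a prescribed time, with parameters chosen in advance. They do not cover algorithms with additional memory. The optimal constant for an individual fixed graph remains open.

## Appendix A: Proof of Part (b) of Theorem 4

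Put $\epsilon=c\Lambda/(6400K)\le c/(6400n)$. We must show that $E^K\ge\epsilon R/2$, and we may assume (16).

Let $A_0$ be the complete graph with weights $h/\lceil n/2\rceil$. It has edge expansion $h$ and row sums at most $2h\le d/2$. If $\lambda h\le c/2$, Proposition 1 applied to $A_0$ gives $E^K\ge cR/4$, which suffices. From now on, let $\lambda h>c/2$.

*The instance.* Every agent has the cost $\max\{cx,-\epsilon x\}$ and uses the subgradient $-\epsilon$ at zero. Let $\beta^k=\lambda d\rho^k/2$. At time $k$, choose a maximal matching among the pairs with $|x_i^k-x_j^k|\le\beta^k/2$. Form $A^k$ from $A_0$ by adding weight $d/2$ to each matched pair. This is an $(h,d)$-graph.

For $k\le K$, the displacements $x_i^k-x_i^0$ lie in a finite set that does not depend on $\boldsymbol x^0$. We may thus choose $\boldsymbol x^0\in(-R,0)^n$ outside finitely many hyperplanes so that no two states ever coincide. The construction is deterministic, so the graph sequence can be fixed in advance.

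Define

$$\delta=2\epsilon\Sigma,\qquad\bar\beta=\frac{\lambda d\Sigma}{2K},\qquad\kappa=\frac{n}{800(1+n\Phi)},\qquad\sigma=\kappa\bar\beta.$$

Then $\delta>R$, $\bar\beta>c\Sigma/(4\Phi K)$ and $1\le\kappa\le1/(800\Phi)$. With $v=n\Phi$, the inequality $v\ln80\ge\ln(1+v)$ gives

$$\sigma\ln\frac n{10\kappa}\ge\frac{c\Sigma}{3200\Phi^2K}\cdot\frac{v\ln(80(1+v))}{1+v}\ge\frac{c\Lambda\Sigma}{3200K}=\delta.\tag{17}$$

*Case 1: $\bar x^k<-\delta$ for some $k\le K$.* The mean rises by at most $\epsilon\rho^t$ in step $t$. Hence $\bar x^K\le-\epsilon\Sigma$, and $E^K\ge\epsilon^2\Sigma>\epsilon R/2$.

*Case 2: $\bar x^k\ge-\delta$ for all $k\le K$.* Let $\Sigma_+$ be the sum of the stepsizes at times when some state is positive. The recursion for the mean gives $-\delta\le\epsilon\Sigma-c\Sigma_+/n$, so $\Sigma_+\le3n\epsilon\Sigma/c\le\Sigma/4$.

Call step $k$ *good* if no state is positive and $\beta^k\ge\bar\beta/2$. The stepsizes with $\beta^k<\bar\beta/2$ sum to at most $\Sigma/2$. Therefore the good stepsizes sum to at least $\Sigma/4$.

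Consider the potentials

$$\Psi(\boldsymbol x)=\sum_ie^{x_i/\sigma},\qquad L(\boldsymbol x)=\sigma\ln\big(\Psi(\boldsymbol x)/n\big).$$

We have $\bar x\le L(\boldsymbol x)\le\max_ix_i$, and $L$ is $1$-Lipschitz in the maximum norm. Split the displacement in step $k$ into the part caused by the added matching weights and the remainder. The remainder changes $L$ by at most $(c+2\lambda h)\rho^k\le4\lambda h\rho^k$.

The matching part preserves the midpoint of each matched pair. It changes the half-distance of the pair from some $r\in(0,\beta^k/4]$ to $\beta^k-r$. With $u=\beta^k/(2\sigma)$, the contribution of the pair to $\Psi$ is thus multiplied by at least

$$\frac{\cosh(3u/2)}{\cosh(u/2)}=2\cosh u-1\ge1.$$

In particular, the matching part never decreases $L$.

At a good step, the unmatched states are nonpositive and more than $\bar\beta/4$ apart. Their contribution to $\Psi$ is at most

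$$\sum_{l\ge0}e^{-l/(4\kappa)}\le1+4\kappa\le5\kappa.$$

By Jensen's inequality and (17), $\Psi(\boldsymbol x^k)\ge ne^{-\delta/\sigma}\ge10\kappa$. So the matched agents carry at least half of $\Psi$, and the matching part multiplies $\Psi$ by at least $\cosh u$.

At such a step, $u\ge u_0:=1/(4\kappa)$, and $u_0\le1/4$. Convexity gives $\ln\cosh u\ge(u/u_0)\ln\cosh u_0\ge0.4\,u_0u$. The matching part therefore raises $L$ by at least

$$0.4\,\sigma u_0u=\frac{\beta^k}{20\kappa}\ge20\lambda h\rho^k.$$

Summing over all steps, we obtain

$$\max_ix_i^K\ge L(\boldsymbol x^K)\ge-\delta+5\lambda h\Sigma-4\lambda h\Sigma\ge-\delta+c\Sigma/2\ge\delta.$$

Thus $E^K\ge c\delta>\epsilon R/2$. ∎

## Appendix B: Proof of Part (c) of Theorem 4

All agents will share their cost, state and subgradient, so the sign terms vanish. After rescaling the cost and the stepsizes, we may take $c=3$. Put $\epsilon=1/(30\sqrt K)$. The required bound is $\epsilon R/2$, so we may assume (16). Let

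$$f(u,v)=\max\{|v|+\epsilon u,\ 2|v|-7\epsilon u\}.$$

This function is convex and $3$-Lipschitz. It satisfies $f\ge\max\{|v|,\epsilon u\}$ and is minimized at the origin. Start at the origin, and at each step use the gradient of an active one of the four affine pieces.

Let $\Sigma_2$ be the sum of the stepsizes at which the piece comes from the second term of the maximum. Then

$$u^k\le7\epsilon\Sigma\quad(k\le K),\qquad u^K=\epsilon(8\Sigma_2-\Sigma).$$

When the first term is used, $|v^k|\le8\epsilon u^k\le56\epsilon^2\Sigma\le\Sigma/(16K)$. In that case

$$|v^{k+1}|\ge\rho^k-|v^k|\ge|v^k|+\rho^k-\Sigma/(8K).$$

When the second term is used, $|v^{k+1}|\ge|v^k|-2\rho^k$. Summing these inequalities gives $|v^K|\ge7\Sigma/8-3\Sigma_2$.

If $\Sigma_2\ge\Sigma/4$, then $u^K\ge\epsilon\Sigma$. Otherwise $|v^K|\ge\Sigma/8$. In both cases $E^K\ge\epsilon^2\Sigma>\epsilon R/2$. ∎
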